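# An Elementary Comparison of Windows and Memory Traces

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with partial observations can summarize its past by a finite window or by an exponential moving average, called a *memory trace*. Eberhard, Muehlebach, and Vernade showed that Lipschitz functions of quickly forgetting traces match windows in return error and metric entropy, and that slow forgetting can lower the entropy from exponential to polynomial. We give a short, self-contained proof of this result. The equivalence follows from looking at the most recent observation on which two histories disagree. For the exponential gap, we replace the T-maze by a deterministic cycle in which any two states are separated by the decay of a single trace coordinate. The gap then holds for every alphabet of at least three symbols, every discount factor, and every nonconstant reward function.

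## 1. Introduction

The choice of memory determines both what an agent can predict and how much data it needs. A table indexed by the last $m$ observations has exponentially many entries. The memory trace of Eberhard, Muehlebach, and Vernade (2025; henceforth EMV) instead stores one vector, updated by

$$z_t=\lambda z_{t-1}+(1-\lambda)y_t,\qquad \lambda\in[0,1).$$

The main result of EMV compares these two memories for policy evaluation with one-hot observations from a set $\mathcal Y$. It has three parts.

- **Window to trace** (their Theorem 5.5). For $\lambda<\frac12$, Lipschitz functions of the trace attain the error of any window, with metric entropy of the same order.
- **Trace to window** (their Theorem 5.6). For every $\lambda$, a window approximately attains the error of the $L$-Lipschitz functions, with entropy $\mathcal O(L^{\log|\mathcal Y|/\log(1/\lambda)})$.
- **Exponential gap** (their Theorem 5.8). In some sequence of environments, zero error costs entropy $\Omega(|\mathcal Y|^k)$ with windows and only $\mathcal O(k^{|\mathcal Y|-1})$ with traces.

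We prove these as Theorems 5.3, 5.4, and 5.5. The original argument uses an induction to separate traces, three applications of Kirszbraun's extension theorem, and a case analysis of pairs of T-maze histories. Ours uses two observations about the recursion above, together with a count of lookup tables. First, recent observations shared by two histories only rescale the difference of their traces. Second, while a symbol is not being observed, its coordinate simply decays.

The whole proof is in Sections 4 and 5. The appendices contain two optional complements: a formula that settles the T-maze itself, and a proof that the threshold $\frac12$ is exact.

## 2. Related work

The only earlier proof of the three statements that we know of is that of EMV. We keep their choices of Lipschitz constant and window length in the two conversions. We also take from them the scaling $1-\lambda\asymp1/k$ and the idea of placing a grid on the $(|\mathcal Y|-1)$-dimensional space of traces. Zhao et al. (2026) study linear recurrent memory under deterministic and nearly deterministic dynamics. Their filters have one coordinate per hidden state, whereas here the dimension stays fixed as the state space grows.

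Several of our tools are classical. Arguing from the first differing symbol is standard for self-similar sets (see Hutchinson, 1981), and Tiňo and Dorffner (2001) use this geometry for sequence prediction. Hammer and Tiňo (2003) prove a related two-way correspondence between contractive recurrent networks and finite memory. Bounding entropy with piecewise constant functions goes back to Kolmogorov and Tikhomirov (1959). The interpolation formula (4), which we verify directly, is due to McShane (1934). Our contributions are the shorter route through these tools, the cyclic environment with its separation argument, and the arguments in the appendices.

## 3. Preliminaries

**Histories and traces.** Let $\mathcal Y$ be the standard basis of $\mathbb R^q$, with $q\ge2$. We call its elements *symbols*. A history is a sequence $h=(y_0,y_{-1},\dots)\in\mathcal Y^\infty$, and its length-$m$ window is $(y_0,\dots,y_{-m+1})$. Its trace is

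$$z_\lambda(h)\doteq(1-\lambda)\sum_{i\ge0}\lambda^iy_{-i}.$$

Every trace lies in the probability simplex, whose Euclidean diameter is $\sqrt2$. Writing $h_{-n}\doteq(y_{-n},y_{-n-1},\dots)$, we have

$$z_\lambda(h)=(1-\lambda)\sum_{i=0}^{n-1}\lambda^iy_{-i}+\lambda^nz_\lambda(h_{-n}).\tag{1}$$

We set $d_\lambda\doteq\log q/\log(1/\lambda)$, with $d_0\doteq0$.

**Return error.** Fix a discount factor $\gamma\in[0,1)$ and reward bounds $\underline r<\bar r$. An environment $\mathcal E$ consists of a finite hidden Markov model generating $(y_t)_{t\in\mathbb Z}$ and a reward function $r:\mathcal Y\to[\underline r,\bar r]$. The return $G\doteq\sum_{t\ge0}\gamma^tr(y_{t+1})$ lies in the interval

$$V=[\underline v,\bar v]\doteq\Bigl[\frac{\underline r}{1-\gamma},\frac{\bar r}{1-\gamma}\Bigr],\qquad\text{of length }\Delta\doteq\bar v-\underline v.$$

For a function $f:\mathcal Y^\infty\to V$ and a class $\mathcal F$ of such functions, the return errors are

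$$\mathcal R_{\mathcal E}(f)\doteq\tfrac12\mathbb E\bigl[(f(h)-G)^2\bigr],\qquad \mathcal R_{\mathcal E}(\mathcal F)\doteq\inf_{f\in\mathcal F}\mathcal R_{\mathcal E}(f).$$

**Function classes.** The class $\mathcal F_m$ consists of all $f:\mathcal Y^\infty\to V$ that depend only on the length-$m$ window. The class $\mathcal F_{\lambda,L}$ consists of all $V$-valued $L$-Lipschitz functions of the trace. Equivalently, it consists of all $f:\mathcal Y^\infty\to V$ with

$$|f(h)-f(\bar h)|\le L\|z_\lambda(h)-z_\lambda(\bar h)\|\quad\text{for all }h,\bar h,$$

since this inequality already forces $f$ to depend only on the trace.

**Metric entropy.** We write $H_\epsilon(\mathcal F)$ for the logarithm of the least number of closed sup-norm balls of radius $\epsilon$ that cover $\mathcal F$. As in EMV, the centers need not belong to $\mathcal F$. Entropy controls sample complexity through Hoeffding's inequality and a union bound (EMV, Theorem 5.1). This motivates the comparison but is not used in its proof.

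**Degenerate cases.** The statements in EMV formally include two boundary cases in which they cannot hold. If $\epsilon\ge\Delta/2$, one constant function covers every class and all entropies vanish, so entropy *lower* bounds require $\epsilon<\Delta/2$. Also, $\mathcal F_{0,L}\subset\mathcal F_1$, so converting longer windows to traces requires $\lambda>0$. We make no other restrictions.

## 4. The geometry of traces

We need two distance estimates. The first applies to arbitrary histories.

**Lemma 4.1 (First disagreement).** *Let $h\ne\bar h$, and let $j\ge0$ be the least index with $y_{-j}\ne\bar y_{-j}$. Then*

$$\sqrt2(1-2\lambda)\lambda^j\le\|z_\lambda(h)-z_\lambda(\bar h)\|\le\sqrt2\lambda^j.$$

*Proof.* By (1), the difference of the traces is $\lambda^j$ times

$$(1-\lambda)(y_{-j}-\bar y_{-j})+\lambda\bigl(z_\lambda(h_{-j-1})-z_\lambda(\bar h_{-j-1})\bigr).$$

The first summand has norm $\sqrt2(1-\lambda)$, and the second has norm at most $\sqrt2\lambda$. The triangle inequality gives both bounds. ∎

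For $\lambda\ge\frac12$ the lower bound says nothing, so we turn to a special family of histories. The *$k$-clock* is a cycle of $p\doteq qk$ states, divided into $q$ blocks of $k$ consecutive states. Each block emits its own symbol, and the state advances by one at every step. For $q=3$, the observations are

$$\cdots\,\mathtt a^k\,\mathtt b^k\,\mathtt c^k\,\mathtt a^k\,\mathtt b^k\,\mathtt c^k\cdots.$$

The current state $x$ determines the entire history, and hence a trace $\zeta_x$.

**Lemma 4.2 (Missing symbol).** *Let $q\ge3$ and $\lambda=1-1/p$. Distinct states $x,x'$ of the $k$-clock satisfy*

$$\|\zeta_x-\zeta_{x'}\|\ge\frac1{\mathrm eq^2k}.$$

*Proof.* Each symbol occurs $k$ times among the last $p$ observations, each time with weight at least $(1-\lambda)\lambda^{p-1}\ge1/(\mathrm ep)$. So every coordinate of every clock trace is at least $1/(\mathrm eq)$.

Since $q\ge3$, some block contains neither $x$ nor $x'$. One of the two arcs joining $x$ and $x'$ avoids this block. Along that arc, the block's coordinate is multiplied by $\lambda$ at every step, so it falls by at least $(1-\lambda)/(\mathrm eq)=1/(\mathrm eq^2k)$. ∎

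## 5. Complexity of policy evaluation

All our entropy estimates come from comparing a function class with a class of lookup tables.

**Lemma 5.1 (Tables).** *Partition $\mathcal Y^\infty$ into $N$ nonempty measurable cells, and let $\mathcal T$ be the class of $V$-valued functions that are constant on each cell. Let $\epsilon>0$.*

*(i) We have $H_\epsilon(\mathcal T)=N\log\lceil\Delta/(2\epsilon)\rceil$.*

*(ii) If every $f\in\mathcal F$ varies by at most $\epsilon$ on each cell, then, for every environment $\mathcal E$,*

$$H_\epsilon(\mathcal F)\le N\log\lceil\Delta/\epsilon\rceil\qquad\text{and}\qquad\mathcal R_{\mathcal E}(\mathcal T)\le\mathcal R_{\mathcal E}(\mathcal F)+\epsilon\Delta/2.$$

*Proof.* (i) Let $n\doteq\lceil\Delta/(2\epsilon)\rceil$ and cut $V$ into $n$ equal intervals. The $n^N$ tables with entries among their midpoints form an $\epsilon$-cover. Conversely, if $n\ge2$, then $V$ contains $n$ points spaced $\Delta/(n-1)>2\epsilon$ apart. No two of the $n^N$ tables with these entries lie in one $\epsilon$-ball.

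(ii) On each cell, replace $f$ by the average of its supremum and infimum. This gives $g\in\mathcal T$ with $\|g-f\|_\infty\le\epsilon/2$. Hence $H_\epsilon(\mathcal F)\le H_{\epsilon/2}(\mathcal T)$. Since $f$, $g$, and $G$ take values in $V$,

$$\mathcal R_{\mathcal E}(g)-\mathcal R_{\mathcal E}(f)=\tfrac12\mathbb E\bigl[(g-f)(g+f-2G)\bigr]\le\epsilon\Delta/2.\qquad∎$$

We use two partitions. The first groups histories by their length-$m$ window. Here $\mathcal T=\mathcal F_m$ and $N=q^m$, and Lemma 4.1 shows that

$$\text{every }f\in\mathcal F_{\lambda,L}\text{ varies by at most }\sqrt2L\lambda^m\text{ on each cell.}\tag{2}$$

The second groups histories by the position of their trace.

**Lemma 5.2 (Grid).** *For all $\lambda\in[0,1)$ and $L,\epsilon>0$,*

$$H_\epsilon(\mathcal F_{\lambda,L})\le M^{q-1}\log\lceil\Delta/\epsilon\rceil,\qquad\text{where }M\doteq\bigl\lceil\sqrt{2(q-1)}\,L/\epsilon\bigr\rceil.\tag{3}$$

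*Proof.* The simplex has dimension $q-1$ and diameter $\sqrt2$, so it lies in a $(q-1)$-dimensional cube of side $\sqrt2$. Partition this cube into $M^{q-1}$ equal subcubes, each of diameter at most $\epsilon/L$. Group histories by the subcube containing their trace, and apply Lemma 5.1(ii). ∎

### 5.1. Fast forgetting: $\lambda<\frac12$

A suitable Lipschitz class contains $\mathcal F_m$, and is in turn approximated by windows that are longer by only a constant.

**Theorem 5.3 (Window to trace).** *Let $0<\lambda<\frac12$ and $m\ge1$, and set*

$$L(m)\doteq\frac{\Delta}{\sqrt2(1-2\lambda)\lambda^{m-1}}.$$

*Then $\mathcal R_{\mathcal E}(\mathcal F_{\lambda,L(m)})\le\mathcal R_{\mathcal E}(\mathcal F_m)$ in every environment $\mathcal E$. For every $\epsilon>0$, as a function of $m$, the entropy $H_\epsilon(\mathcal F_{\lambda,L(m)})$ is both $\mathcal O(q^m)$ and $\mathcal O(H_\epsilon(\mathcal F_m))$.*

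*Proof.* Let $f\in\mathcal F_m$. If $f(h)\ne f(\bar h)$, the two histories first disagree at some $j\le m-1$, and Lemma 4.1 gives

$$L(m)\|z_\lambda(h)-z_\lambda(\bar h)\|\ge\Delta\ge|f(h)-f(\bar h)|.$$

Thus $\mathcal F_m\subset\mathcal F_{\lambda,L(m)}$, which proves the error bound.

Choose $\ell\in\mathbb N$, independent of $m$, with $\Delta\lambda^{\ell+1}\le(1-2\lambda)\epsilon$. Then $\sqrt2L(m)\lambda^{m+\ell}\le\epsilon$. By (2) and Lemma 5.1(ii), applied to windows of length $m+\ell$,

$$H_\epsilon(\mathcal F_{\lambda,L(m)})\le q^{m+\ell}\log\lceil\Delta/\epsilon\rceil\in\mathcal O(q^m).$$

If $\epsilon<\Delta/2$, this is $\mathcal O(H_\epsilon(\mathcal F_m))$ by Lemma 5.1(i). Otherwise both entropies are zero. ∎

The opposite conversion works at every forgetting rate.

**Theorem 5.4 (Trace to window).** *Let $\lambda\in[0,1)$ and $0<\epsilon<L$, and let $m\ge1$ be the least integer with $L\lambda^m\le\epsilon$. Then, in every environment $\mathcal E$,*

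$$\mathcal R_{\mathcal E}(\mathcal F_m)\le\mathcal R_{\mathcal E}(\mathcal F_{\lambda,L})+\epsilon\Delta,$$

*and*

$$H_\epsilon(\mathcal F_m)\le q\,(L/\epsilon)^{d_\lambda}\log\lceil\Delta/(2\epsilon)\rceil\in\mathcal O(L^{d_\lambda}).$$

*Proof.* By (2), Lemma 5.1(ii) applies with $2\epsilon$ in place of $\epsilon$, which gives the error bound. For $\lambda>0$, the minimality of $m$ gives $q^{m-1}=(\lambda^{1-m})^{d_\lambda}\le(L/\epsilon)^{d_\lambda}$. For $\lambda=0$, we have $m=1$. In both cases Lemma 5.1(i) gives the entropy bound. ∎

The error bound in EMV has an additional term $\epsilon^2/2$, which is therefore unnecessary.

### 5.2. Slow forgetting: $\lambda\ge\frac12$

On the clock, a window must span a whole block to tell when that block ends. By Lemma 4.2, a trace identifies the state once it is known to a precision of order $1/k$.

**Theorem 5.5 (Exponential gap).** *Fix any $q\ge3$, any $\gamma\in[0,1)$, and any nonconstant reward function $r$. For $k\ge2$, let $\mathcal E_k$ be the $k$-clock with a uniformly distributed state at time $0$. For every $\epsilon>0$,*

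$$\min_m\,\{H_\epsilon(\mathcal F_m)\mid\mathcal R_{\mathcal E_k}(\mathcal F_m)=0\}=q^k\log\lceil\Delta/(2\epsilon)\rceil,$$

*which is $\Omega(q^k)$ whenever $\epsilon<\Delta/2$, whereas*

$$\min_{\lambda,L}\,\{H_\epsilon(\mathcal F_{\lambda,L})\mid\mathcal R_{\mathcal E_k}(\mathcal F_{\lambda,L})=0\}\in\mathcal O(k^{q-1}).$$

*Proof.* Each state $x$ has positive probability and determines the return $G_x$.

*Windows.* A window of length $k$ shows the current symbol and how long it has been repeated. It therefore determines the state, and $\mathcal F_k$ has zero error.

Since $r$ is nonconstant, some block with maximal reward $r^\star$ is followed by a block with smaller reward. Let $x$ and $x'$ be the last two states of the former block, in that order. Then $G_{x'}<r^\star/(1-\gamma)$, so

$$G_x=r^\star+\gamma G_{x'}>G_{x'}.$$

These two states have the same window of length $k-1$. Hence $\mathcal F_m$ has positive error for $m<k$, and Lemma 5.1(i) gives the first claim.

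*Traces.* Take $\lambda\doteq1-1/(qk)$ and $L\doteq\mathrm eq^2k\Delta$, and define

$$f(z)\doteq\max\Bigl\{\underline v,\ \max_x\bigl(G_x-L\|z-\zeta_x\|\bigr)\Bigr\}.\tag{4}$$

This function takes values in $V$, and it is $L$-Lipschitz as a maximum of $L$-Lipschitz functions. At $z=\zeta_x$, the term for $x$ equals $G_x$. By Lemma 4.2, every other term is at most $\bar v-\Delta=\underline v$. Thus $f(\zeta_x)=G_x$ for all $x$, so $\mathcal F_{\lambda,L}$ has zero error. Since $L\in\mathcal O(k)$, the second claim follows from (3). ∎

Taking $q=5$ gives the alphabet size and both rates of EMV's construction.

## 6. Discussion & conclusion

Three changes shorten the proof. Splitting a history at its first disagreement, instead of at the end of the window, removes the induction. Approximating functions on cells of histories removes the need to extend them beyond trace space in the entropy bounds and conversions. Replacing the maze by a clock turns five distance computations into one argument that covers every pair of states.

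The clock also fits the formal model exactly. It is stationary, its rewards are functions of its observations, and its minimal return error is zero at every discount factor. In the T-maze, the return before the junction is random when $\gamma>0$, so zero error has to be read as exact representation of the value function.

Our separation argument needs a third symbol. We have not determined whether the same rates can be achieved with two symbols for every fixed discount factor and nonconstant reward function.

## A. A formula for the T-maze

EMV use the following version of Bakker's (2001) maze, with $k\ge2$ and $V=[-1,1]$. An episode shows a cue $\mathtt a$ or $\mathtt b$, then $k-2$ copies of $\mathtt o$, and then a junction symbol $\mathtt x$ or $\mathtt y$. The value $v$ is $0$ before the junction. At the junction it is $+1$ for the pairs $(\mathtt a,\mathtt x)$ and $(\mathtt b,\mathtt y)$, and $-1$ for the other two pairs. We fill the past before the cue with $\mathtt o$. The formula below ignores that coordinate, so it also works with EMV's padding by zeros.

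**Proposition A.1 (T-maze).** *On these histories, $v$ agrees with no member of $\mathcal F_m$ for $m<k$. It agrees with a member of $\mathcal F_{\lambda,L}$ for $\lambda=1-1/k$ and $L=\sqrt2\,\mathrm ek$.*

*Proof.* At the junction, a window shorter than $k$ misses the cue. For the second claim, put $s\doteq\langle z,\mathtt a-\mathtt b\rangle$ and $t\doteq\langle z,\mathtt x-\mathtt y\rangle$, and define

$$\varphi(z)\doteq\tfrac12\bigl(|s+t|-|s-t|\bigr)=\operatorname{sign}(st)\min\{|s|,|t|\}.$$

If $z$ changes by $\delta z$, then $\varphi$ changes by at most

$$\tfrac12\bigl(|\delta s+\delta t|+|\delta s-\delta t|\bigr)=\max\{|\delta s|,|\delta t|\}\le\sqrt2\|\delta z\|.$$

Before the junction, $t=0$. At the junction, $\operatorname{sign}(st)=v$, $|t|=1/k$, and $|s|=(1-\lambda)\lambda^{k-1}\ge1/(\mathrm ek)$. So $\mathrm ek\varphi$, clipped to $[-1,1]$, is $L$-Lipschitz and represents $v$. ∎

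These are the same $\lambda$ and $L$ as in EMV. Lemmas 5.1(i) and 5.2 now give their rates $\Omega(5^k)$, for $\epsilon<1$, and $\mathcal O(k^4)$.

## B. The threshold is exact

Once $\lambda\ge\frac12$, no choice of Lipschitz constant restores the error bound of Theorem 5.3.

**Proposition B.1 (Threshold).** *There is an environment $\mathcal E$ such that $\mathcal R_{\mathcal E}(\mathcal F_{\lambda,L})>\mathcal R_{\mathcal E}(\mathcal F_1)$ for all $\lambda\in[\frac12,1)$ and $L\ge0$.*

*Proof.* Give two symbols $\mathtt a,\mathtt b$ different rewards. Let $\mathcal E$ be the stationary Markov chain on these symbols that repeats its last symbol with probability $\frac23$. The value $v\doteq\mathbb E[G\mid h]$ depends only on $y_0$, and its two values differ by

$$D\doteq|r(\mathtt a)-r(\mathtt b)|\sum_{t\ge0}\gamma^t3^{-t-1}>0.$$

Hence every $f$ satisfies $\mathcal R_{\mathcal E}(f)=\mathcal R_{\mathcal E}(\mathcal F_1)+\frac12\mathbb E[(f-v)^2]$.

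Since $\lambda\ge\frac12$, the segment $[\mathtt a,\mathtt b]$ is covered by its images under the two maps $z\mapsto\lambda z+(1-\lambda)y$, $y\in\{\mathtt a,\mathtt b\}$. Taking preimages repeatedly produces a history $h\in\{\mathtt a,\mathtt b\}^\infty$ whose trace is the midpoint of the segment. Exchanging $\mathtt a$ and $\mathtt b$ gives a history $\bar h$ with the same trace and a different current symbol.

Choose $n\ge1$ with $\sqrt2L\lambda^n\le D/4$. Every $f\in\mathcal F_{\lambda,L}$ has $f(h)=f(\bar h)$, so it misses $v$ by at least $D/2$ at one of these two histories. By (2), it misses $v$ by at least $D/4$ on all histories sharing that history's length-$n$ window. This event has probability at least $3^{-n}$, so

$$\mathcal R_{\mathcal E}(\mathcal F_{\lambda,L})\ge\mathcal R_{\mathcal E}(\mathcal F_1)+3^{-n}D^2/32.\qquad∎$$
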